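\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\rms}[1]{[\![#1]\!]}
\newcommand{\x}{\bm{x}}
\newcommand{\xb}{\overline{\bm{x}}}
\newcommand{\tm}{\tau_{\max}}
\allowdisplaybreaks

\title{A Short Convergence Proof for RelaySum-Based Decentralized Satellite Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A satellite constellation can train a model without a ground station by combining local gradient steps, averaging inside each orbit plane, and RelaySum between planes.
Yang et al.\ gave a non-convex convergence bound for this scheme, using coupled drift recursions and the consensus analysis of RelaySum.
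We give a short, self-contained proof of the same bound, with the same constants.
All errors are measured in one root-mean-square norm over the whole run, and the theorem follows from two linear inequalities between two numbers.
The printed statement needs corrections, chiefly the removal of a stray factor from its learning rate range, and we show by examples that they are unavoidable.
The argument also extends to relay buffers that start empty, at the cost of one lower-order term.
\end{abstract}

\begin{IEEEkeywords}
Decentralized learning, RelaySum, local SGD, non-convex optimization, small-gain argument.
\end{IEEEkeywords}

\section{Introduction}
Links inside an orbit plane are stable, while links between planes are scarce.
The learning framework of Yang et al.~\cite{yang} therefore works on three levels.
Satellites take local stochastic gradient steps, each plane periodically averages its models, and the planes exchange models along a tree by RelaySum~\cite{relay}.
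The main result of~\cite{yang}, its Theorem~2, bounds the average squared gradient norm along this process and motivates the use of trees of small diameter.

The closest earlier analysis is that of Vogels et al.~\cite{relay}, which covers one worker per node and one gradient step per exchange.
The stacked description of the delays and the effective spectral gap used below are theirs.
The proof in~\cite{yang} adds two drift quantities, bounds each by a seven-term splitting, and solves the resulting coupled system.
It then feeds the solution into a descent lemma and into a consensus recursion imported from~\cite[Lemma~18]{relay}.
We know of no other proof.
The analyses of gossip averaging in~\cite{unified,takezawa} assume symmetric doubly stochastic mixing, which RelaySum does not provide.

Our proof needs neither the drift system nor the consensus recursion.
It tracks the size $G$ of the gradient and the distance $A$ between the average model and the points where gradients are evaluated.
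Descent bounds $G$ in terms of $A$, and the triangle inequality bounds $A$ in terms of $G$.
The tools are known.
Closing a loop of inequalities between sequence norms is the small-gain method, used in distributed optimization by Nedi\'c, Olshevsky and Shi~\cite{diging}.
Delayed noise is handled by a virtual sequence, as in~\cite{mani,ef,async}, although we remove the delay from the noise only.
The learning rate is tuned as in~\cite{unified}.

This paper makes three contributions.
\begin{itemize}
\item We prove the bound of~\cite[Theorem~2]{yang} without using any lemma of~\cite{yang,relay,unified}.
The proof gives a sharper estimate, in which the transient constant $C_1$ is absent and the variance in the leading term is divided by the full number of gradients per iteration.
\item We account for the reuse of a stochastic gradient at several iterations.
This reuse correlates the average model with the noise in its next update, an effect that the descent step in~\cite{yang} omits.
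\item We identify the points at which the printed statement cannot be taken literally, and prove a corrected form for each.
\end{itemize}
Section~\ref{sec:model} describes the algorithm, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:conclusion} concludes.
Appendices~\ref{app:descent}--\ref{app:main} prove the theorem.
The last two appendices treat empty buffers and the counterexamples, and the main proof does not depend on them.

\section{System Model}\label{sec:model}
This section recalls the learning problem and the updates of~\cite{yang}.

\subsection{Local Update and Intra-Plane Aggregation}
There are $N$ planes with $K$ satellites each.
Satellite $k$ of plane $j$ has a loss $f_{j,k}:\mathbb{R}^d\to\mathbb{R}$.
We put $f_j=\frac1K\sum_k f_{j,k}$ and $f=\frac1N\sum_j f_j$, with $f^*=\inf f>-\infty$.
The spiking architecture of~\cite{yang} enters only through these losses.

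In iteration $s$, plane $j$ runs $R$ rounds of $E$ steps, that is, $H=RE$ steps in total.
Starting from $\x_{j,k}^{s,0}=\x_j^s$, step $\ell=0,\dots,H-1$ is
\[
\x_{j,k}^{s,\ell+1}=\x_{j,k}^{s,\ell}-\eta\nabla F_{j,k}(\x_{j,k}^{s,\ell}),
\]
followed by averaging over $k$ whenever $E$ divides $\ell+1$.
Here $\nabla F_{j,k}$ is a stochastic gradient.
The plane ends the iteration with the model $\x_j^s-h\bm g_j^s$, where
\begin{equation}\label{eq:g}
h=\eta H,\qquad \bm g_j^s=\frac1{KH}\sum_{k,\ell}\nabla F_{j,k}(\x_{j,k}^{s,\ell}).
\end{equation}

\subsection{Inter-Plane Aggregation}
The planes are the vertices of a tree.
Let $\tau_{ii}=0$, and for $i\ne j$ let $\tau_{ij}$ be the distance from $i$ to $j$ minus one.
Write $t_{ij}=t-\tau_{ij}$, $\tm=\max_{i,j}\tau_{ij}$ and $\tilde\tau=\tm+1$.
RelaySum computes
\begin{equation}\label{eq:relay}
\x_i^{t+1}=\frac1N\sum_{j}\bigl(\x_j^{t_{ij}}-h\bm g_j^{t_{ij}}\bigr),\qquad t\ge0 .
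\end{equation}
This is the recursion analyzed in~\cite{yang}.
That analysis treats all delayed terms alike, including those with a negative time index, and we do the same.
Thus $\x_j^s=\x^0$ for $s\le0$, and \eqref{eq:g} also defines $\bm g_j^s$ for $-\tm\le s<0$.
In other words, the relay buffers start filled with updates computed from $\x^0$.
Corollary~\ref{cor:cold} covers buffers that start empty.

\section{Theoretical Analysis}\label{sec:analysis}
We first fix the assumptions and the two quantities to be tracked, and then relate these quantities to each other.

\subsection{Preliminaries}
The assumptions are those of~\cite{yang}.

\noindent\textbf{Assumption 1} (Smoothness): Every $\nabla f_{j,k}$ is $L$-Lipschitz.

\noindent\textbf{Assumption 2} (Gradient Noise): Each evaluation of $\nabla F_{j,k}(\x)$ uses a fresh independent sample, has mean $\nabla f_{j,k}(\x)$, and has variance at most $\sigma^2$.

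\noindent\textbf{Assumption 3} (Dissimilarity Within a Plane): $\frac1K\sum_k\|\nabla f_{j,k}(\x)-\nabla f_j(\x)\|^2\le\delta^2$ for all $j$ and $\x$.

\noindent\textbf{Assumption 4} (Dissimilarity Between Planes): $\|\nabla f_j(\x)-\nabla f(\x)\|^2\le\zeta^2$ for all $j$ and $\x$.

We exclude the trivial case in which $\x^0$ is already optimal, and set
\[
r_0=f(\x^0)-f^*,\quad z^2=\sigma^2+\delta^2+\zeta^2,\quad \nu^2=\frac{\sigma^2}{NKH},\quad \chi=1-\frac1H,\quad
\mu=\frac1{N^2}\sum_{i,j}(1+\tau_{ij}),\quad \gamma=\frac h\mu .
\]

\emph{1) Stacked form.}
Let $\bm Y^t$ have rows $\bm Y^t_{\tau,j}=\x_j^{t-\tau}$, arranged in blocks $\tau=0,\dots,\tm$.
Define the stochastic matrix $\bm W$ by $(\bm{WY})_{0,i}=\frac1N\sum_j\bm Y_{\tau_{ij},j}$ and $(\bm{WY})_{\tau,i}=\bm Y_{\tau-1,i}$ for $\tau\ge1$.
Then \eqref{eq:relay} reads $\bm Y^{t+1}=\bm W\bm Y^t-h\bm U^t$, where block $0$ of $\bm U^t$ has rows $\bm u_i^t=\frac1N\sum_j\bm g_j^{t_{ij}}$ and the other blocks vanish.

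The probability vector
\[
\pi_{\tau,j}=\frac{\#\{i:\tau_{ij}\ge\tau\}}{\mu N^2}
\]
satisfies $\bm\pi^\tp\bm W=\bm\pi^\tp$, as one sees by splitting the count into $\tau_{ij}=\tau$ and $\tau_{ij}\ge\tau+1$.
Its entries in block $0$ all equal $\pi_0=1/(\mu N)$.
Hence the average model $\xb^t=\sum_{\tau,j}\pi_{\tau,j}\x_j^{t-\tau}$ obeys
\begin{equation}\label{eq:mean}
\xb^0=\x^0,\qquad \xb^{t+1}=\xb^t-\frac\gamma N\sum_i\bm u_i^t .
\end{equation}

\emph{2) Network constants.}
Put $\bm\Pi=\bm1\bm\pi^\tp$ and $q=\frac12(1-|\lambda_2(\bm W)|)$, with $\lambda_2=0$ if $N=1$.
As in~\cite{yang,relay}, $m$ denotes a positive integer such that
\begin{equation}\label{eq:m}
\|\bm W^m\bm y\|\le(1-q)^m\|\bm y\|\qquad\text{whenever }\bm\pi^\tp\bm y=0,
\end{equation}
and $\rho=q/m\le\frac12$.
Such an $m$ exists.
Indeed, every state of the Markov chain $\bm W$ leads to the state $(0,1)$, which has a loop, so $|\lambda_2|<1$.
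The spectral radius of $\bm W-\bm\Pi$ is then $|\lambda_2|<1-q$, and \eqref{eq:m} holds for all large $m$.

The bound in~\cite{yang} also involves $C_1=\max_{0\le n<m}\|\bm W^n\tilde{\bm I}\|_2$, where $\tilde{\bm I}$ projects onto block $0$, and $C=C_1/(N\pi_0\sqrt{\tilde\tau})$.
We need only that $C_1\ge1$ and $C\sqrt{\tilde\tau}=\mu C_1$.

\emph{3) One norm.}
Fix a horizon $T\ge1$.
For random vectors $\bm a$ indexed by some or all of $t\in\{0,\dots,T-1\}$, $i,j\in\{1,\dots,N\}$ and $k\in\{1,\dots,K\}$, let
\[
\rms{\bm a}^2=\frac1{TN^2K}\sum_{t,i,j,k}\Ex\|\bm a\|^2 .
\]
This norm does not increase when $\bm a$ is averaged over one of its indices.
The two quantities we track are
\[
G=\rms{\nabla f(\xb^t)},\qquad A=\max_{0\le\ell<H}A_\ell,\quad\text{where } A_\ell=\rms{\x_{j,k}^{t_{ij},\ell}-\xb^t}.
\]
Both are finite by Assumptions 1 and 2.

\emph{4) Noise.}
Let $\bm\xi_j^s=\bm g_j^s-\frac1{KH}\sum_{k,\ell}\nabla f_{j,k}(\x_{j,k}^{s,\ell})$.
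The individual sampling errors are martingale differences.
Therefore the $\bm\xi_j^s$ are pairwise orthogonal in $L^2$, have mean zero given the iterations before $s$, and satisfy $\Ex\|\bm\xi_j^s\|^2\le N\nu^2$.
Put $\bm v_i^t=\bm u_i^t-\frac1N\sum_j\bm\xi_j^{t_{ij}}$.
This is the average of $\nabla f_{j,k}(\x_{j,k}^{t_{ij},\ell})$ over $j,k,\ell$, so orthogonality and smoothness give
\begin{equation}\label{eq:basic}
\rms{\bm u_i^t-\bm v_i^t}\le\nu,\qquad \rms{\bm v_i^t-\nabla f(\xb^t)}\le LA .
\end{equation}

\subsection{Convergence Analysis}
Throughout this subsection, Assumptions 1--4 hold and
\begin{equation}\label{eq:range}
0<\eta\le\frac{\rho}{6HL}.
\end{equation}
The first inequality bounds $G$ in terms of $A$.

\begin{lemma}\label{lem:descent}
(\emph{Descent}): With $P^2=\frac{2r_0}{\gamma T}+2L\gamma\nu^2$, we have $G\le P+LA+2Lh\nu$.
\end{lemma}

Appendix~\ref{app:descent} gives the proof.
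For the reverse direction we need a fact about the linear recursion \eqref{eq:relay}, valid for arbitrary inputs.

\begin{lemma}\label{lem:gain}
(\emph{Gain of the Relay}): We have $m\ge\tilde\tau$ and $\rms{\x_j^{t_{ij}}-\xb^t}\le\frac h\rho\rms{\bm u_i^t}$.
\end{lemma}

This is shown in Appendix~\ref{app:gain}.
Adding the local steps yields the second inequality.

\begin{lemma}\label{lem:dev}
(\emph{Deviation}): With $b=\mu L(\nu/\rho+\chi z)$, we have $LA\le\frac13G+\frac43b\gamma$.
\end{lemma}

See Appendix~\ref{app:dev} for the proof.
Eliminating $A$ between Lemmas~\ref{lem:descent} and~\ref{lem:dev} gives the main result.

\begin{theorem}\label{thm:main}
(\emph{Non-Convex Convergence}): For every $\eta$ in the range \eqref{eq:range},
\begin{equation}\label{eq:fixed}
G^2=\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla f(\xb^t)\|^2\le\frac{6r_0}{\gamma T}+6L\nu^2\gamma+49b^2\gamma^2 .
\end{equation}
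Given any cap $0<\bar\eta\le\rho/(6HL)$, choose
$\eta=\min\bigl\{\bar\eta,\ \frac\mu H(\frac{r_0}{L\nu^2T})^{1/2},\ \frac\mu{2H}(\frac{r_0}{b^2T})^{1/3}\bigr\}$, with $1/0=\infty$.
Then
\begin{equation}\label{eq:tuned}
G^2\le12\Bigl(\frac{L\nu^2r_0}T\Bigr)^{\frac12}+25\Bigl(\frac{br_0}T\Bigr)^{\frac23}+\frac{6\mu r_0}{H\bar\eta T}.
\end{equation}
In particular, $\bar\eta=\rho/(48C_1HL)$ gives a learning rate $\eta<q/(36C_1mREL)$ for which
\begin{equation}\label{eq:yang}
\begin{aligned}
G^2\le{}&16\Bigl(\frac{2L\sigma^2r_0}{NT}\Bigr)^{\frac12}
+16\Bigl(\frac{4C\sqrt{\tilde\tau}L\sigma r_0}{\rho\sqrt NT}\Bigr)^{\frac23}
+\frac{288CL\sqrt{\tilde\tau}r_0}{\rho T}\\
&+16\Biggl[\frac{\sqrt{7E(E-1)+7E^2R(R-1)}}{NRE\pi_0}\sqrt{\frac{2C^2\tilde\tau}{9\rho^2L^2}+5}\;\frac{Lzr_0}T\Biggr]^{\frac23}.
\end{aligned}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}.
Inequality \eqref{eq:yang} is the bound of~\cite[Theorem~2]{yang}, with the expectation written out.

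\noindent\textbf{Remark 1.}
\emph{The range printed in~\cite{yang} is $\eta<q\tilde\pi_0/(36C_1mREL)$, where $\tilde\pi_0=\min\{\pi_0,1\}=\pi_0$.
It lies inside \eqref{eq:range}, so \eqref{eq:fixed} holds on all of it.
Tuning within it, with $\bar\eta=\pi_0\rho/(48C_1HL)$, gives \eqref{eq:yang} with the third term divided by $\pi_0$.
The same divisor appears in~\cite[Appendix~D]{yang} and is lost in the last line there.
One must either restore it or delete $\tilde\pi_0$ from the range: in Example~\ref{ex:cap}, no learning rate in the printed range satisfies \eqref{eq:yang}.
Theorem~\ref{thm:main} proves both corrected forms.}

\noindent\textbf{Remark 2.}
\emph{By \eqref{eq:tuned} with the largest cap, $G^2\le\epsilon$ is reached after}
\[
\mathcal O\Bigl(\frac{\sigma^2}{NKH\epsilon^2}+\frac{\mu\sigma}{\rho\sqrt{NKH}\,\epsilon^{3/2}}+\frac{\mu}{\rho\epsilon}+\frac{\mu\chi z}{\epsilon^{3/2}}\Bigr)Lr_0
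\]
\emph{iterations, with an absolute implied constant. Since $\mu\le C\sqrt{\tilde\tau}$, this implies the count stated in~\cite{yang},}
\begin{equation}\label{eq:count}
\mathcal O\Bigl(\frac{\sigma^2}{N\epsilon^2}+\frac{C\sqrt{\tilde\tau}\sigma}{\rho\sqrt N\epsilon^{3/2}}+\frac{C\sqrt{\tilde\tau}}{\rho\epsilon}+\frac{C\sqrt{\tilde\tau}z}{\rho\sqrt NL\epsilon^{3/2}}\Bigr)Lr_0,
\end{equation}
\emph{provided the constant in the last term may absorb a factor $\sqrt NL$.
Example~\ref{ex:count} shows that \eqref{eq:count} cannot hold with an absolute constant.}

Finally, the pseudocode of~\cite{yang}, unlike its analysis, starts with empty buffers.
For $t<\tm$ it averages only those terms of \eqref{eq:relay} that have $t_{ij}\ge0$.
Another natural convention keeps all terms and sets $\bm g_j^s=\bm0$ for $s<0$.
We call either one a \emph{cold start}.
Example~\ref{ex:cold} shows that \eqref{eq:yang} can fail after a cold start.
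One additional term of order $T^{-2/3}$ repairs it.

\begin{corollary}\label{cor:cold}
(\emph{Cold Start}): After a cold start, \eqref{eq:fixed} and \eqref{eq:tuned} hold with $b$ replaced throughout by $b+2\mu L\tm\bigl(z+\|\nabla f(\x^0)\|\bigr)$.
\end{corollary}

Appendix~\ref{app:cold} proves the corollary, and Appendix~\ref{app:examples} contains the three examples.

\section{Conclusion}\label{sec:conclusion}
We derived the convergence bound for RelaySum-based satellite learning from two linear inequalities.
Both levels of averaging are non-expansive in suitable norms, which removes the need for separate drift and consensus recursions.
The resulting estimate depends on the tree only through the mean delay $\mu-1$ and the effective spectral gap $\rho$.

\appendices
\section{Proof of Lemma 1}\label{app:descent}
Put $\bm v^t=\frac1N\sum_i\bm v_i^t$ and $\bm\xi^t=\frac1N\sum_j\bm\xi_j^t$.
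Define a sequence that receives each noise term without delay:
\[
\bm w^0=\x^0,\qquad \bm w^{t+1}=\bm w^t-\gamma(\bm v^t+\bm\xi^t).
\]
Comparison with \eqref{eq:mean} gives
\[
\bm w^t-\xb^t=\frac\gamma{N^2}\sum_{i,j}\sum_{s=0}^{t-1}\bigl(\bm\xi_j^{s-\tau_{ij}}-\bm\xi_j^s\bigr).
\]
At most $2\tau_{ij}$ noise terms survive cancellation in the inner sum.
By Jensen's inequality in $i$ and orthogonality in $(j,s)$,
\begin{equation}\label{eq:w}
\Ex\|\bm w^t-\xb^t\|^2\le\frac{\gamma^2}{N^3}\sum_{i,j}2\tau_{ij}N\nu^2=2(\mu-1)\gamma^2\nu^2\le h^2\nu^2 .
\end{equation}

The point $\bm w^t$ is determined by the iterations before $t$, so $\Ex\langle\nabla f(\bm w^t),\bm\xi^t\rangle=0$.
Using smoothness, $\Ex\|\bm\xi^t\|^2\le\nu^2$ and $L\gamma\le\frac12$, we obtain
\begin{align*}
\Ex f(\bm w^{t+1})-\Ex f(\bm w^t)
&\le-\gamma\Ex\langle\nabla f(\bm w^t),\bm v^t\rangle+L\gamma^2\bigl(\Ex\|\bm v^t\|^2+\nu^2\bigr)\\
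&\le-\frac\gamma2\Ex\|\nabla f(\bm w^t)\|^2+\frac\gamma2\Ex\|\bm v^t-\nabla f(\bm w^t)\|^2+L\gamma^2\nu^2 .
\end{align*}
Summing over $t$ and taking square roots gives
\[
\rms{\nabla f(\bm w^t)}\le P+\rms{\bm v^t-\nabla f(\bm w^t)}.
\]
By \eqref{eq:w}, replacing $\bm w^t$ with $\xb^t$ changes each side by at most $Lh\nu$.
By \eqref{eq:basic}, $\rms{\bm v^t-\nabla f(\xb^t)}\le LA$.
The lemma follows. \hfill$\blacksquare$

\section{Proof of Lemma 2}\label{app:gain}
Suppose that $m\le\tm$.
Let $\bm y$ equal $(1,-1,0,\dots,0)$ in block $0$ and vanish elsewhere.
Then $\bm\pi^\tp\bm y=0$, and block $m$ of $\bm W^m\bm y$ is a copy of block $0$ of $\bm y$.
This contradicts \eqref{eq:m}, so $m\ge\tilde\tau$.

Define the seminorm $|\bm Y|^2=\mu\sum_{\tau,j}\pi_{\tau,j}\|\bm Y_{\tau,j}\|^2$.
The formula for $\bm\pi$ shows that
\begin{equation}\label{eq:sandwich}
\frac1{N^2}\sum_{i,j}\|\bm Y_{\tau_{ij},j}\|^2\le|\bm Y|^2\le\frac1N\|\bm Y\|_F^2 .
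\end{equation}
Jensen's inequality and $\bm\pi^\tp\bm W=\bm\pi^\tp$ give $|\bm{WY}|\le|\bm Y|$.
Also $|\bm Y-\bm{\Pi Y}|\le|\bm Y|$, because a variance is at most the second moment.

Let $\bm U$ be supported on block $0$, with rows $\bm u_i$ of mean $\overline{\bm u}$, so that $|\bm U|^2=\frac1N\sum_i\|\bm u_i\|^2$.
The rows of $\bm V=\bm U-\bm{\Pi U}$ are $\bm u_i-\overline{\bm u}/\mu$ in block $0$ and $-\overline{\bm u}/\mu$ elsewhere.
Since $\mu\ge1$, each block has squared Frobenius norm at most $N|\bm U|^2$.
Hence $\|\bm V\|_F/\sqrt N\le\sqrt{\tilde\tau}\,|\bm U|\le m|\bm U|$.
For $n\ge0$ put $a=\lfloor n/m\rfloor$.
Using \eqref{eq:sandwich} and applying \eqref{eq:m} to each column when $a\ge1$, we get
\[
|\bm W^n\bm V|\le|\bm W^{am}\bm V|\le c_n|\bm U|,\qquad
c_n=\begin{cases}1,&a=0,\\ m(1-q)^{am},&a\ge1.\end{cases}
\]
Since $(1-q)^n$ decreases in $n$,
\[
\sum_{n\ge0}c_n=m\Bigl(1+\sum_{a\ge1}m(1-q)^{am}\Bigr)\le m\sum_{n\ge0}(1-q)^n=\frac1\rho .
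\]

Now unroll the stacked recursion from $\bm Y^0=\bm\Pi\bm Y^0$:
\[
|\bm Y^t-\bm\Pi\bm Y^t|=h\Bigl|\sum_{n<t}\bm W^n(\bm I-\bm\Pi)\bm U^{t-1-n}\Bigr|\le h\sum_{n<t}c_n|\bm U^{t-1-n}| .
\]
Take the root mean square over $t$ and the samples.
By \eqref{eq:sandwich}, the left side becomes at least $\rms{\x_j^{t_{ij}}-\xb^t}$.
By the triangle inequality, the right side becomes at most $h\sum_nc_n\rms{\bm u_i^t}$. \hfill$\blacksquare$

\section{Proof of Lemma 3}\label{app:dev}
Lemma~\ref{lem:gain} and \eqref{eq:basic} give $A_0\le\frac h\rho(G+LA+\nu)$.

By Assumptions 3 and 4, $\frac1K\sum_k\|\nabla f_{j,k}-\nabla f\|^2\le\delta^2+\zeta^2$ at every point.
Applying this at $\xb^t$, and using Assumptions 1 and 2, we find
\begin{equation}\label{eq:step}
\rms{\nabla F_{j,k}(\x_{j,k}^{t_{ij},\ell})}^2\le\sigma^2+\bigl(\sqrt{\delta^2+\zeta^2}+G+LA\bigr)^2\le(z+G+LA)^2 .
\end{equation}
So a local step increases $A_\ell$ by at most $\eta(z+G+LA)$, and averaging over $k$ does not increase it.
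At most $H-1$ steps precede any gradient evaluation, and $\eta(H-1)=\chi h$.
Therefore
\[
LA\le\frac{Lh}\rho(G+LA+\nu)+\chi Lh(G+LA+z)\le\frac14(G+LA)+b\gamma,
\]
where we used $Lh/\rho\le\frac16$ and $Lh\le\frac1{12}$.
Rearranging proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem 1}\label{app:main}
Since $\rho\le\frac12$, we have $2Lh\nu\le b\gamma$.
Lemmas~\ref{lem:descent} and~\ref{lem:dev} then give $G\le P+\frac13G+\frac73b\gamma$, that is,
\begin{equation}\label{eq:G}
G\le\tfrac32P+\tfrac72b\gamma .
\end{equation}
Squaring by means of $(x+y)^2\le\frac43x^2+4y^2$ gives $G^2\le3P^2+49b^2\gamma^2$, which is \eqref{eq:fixed}.

The tuned $\gamma$ is the minimum of $H\bar\eta/\mu$, $(\frac{r_0}{L\nu^2T})^{1/2}$ and $\frac12(\frac{r_0}{b^2T})^{1/3}$.
In the first term of \eqref{eq:fixed}, bound $1/\gamma$ by the sum of the three reciprocals.
In the second and third terms, bound $\gamma$ by the second and third value, respectively.
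This gives \eqref{eq:tuned}, since $6+6=12$ and $12+\frac{49}4\le25$.

It remains to compare \eqref{eq:tuned} with \eqref{eq:yang} when $\bar\eta=\rho/(48C_1HL)$.
The first term of \eqref{eq:tuned} is at most the first term of \eqref{eq:yang}, because $\nu^2\le\sigma^2/N$.
The last term of \eqref{eq:tuned} equals the third term of \eqref{eq:yang}, because $\mu C_1=C\sqrt{\tilde\tau}$.
For the middle term, $25\le16\cdot4^{2/3}$ gives
\[
25\Bigl(\frac{br_0}T\Bigr)^{\frac23}\le16\Bigl(\frac{4\mu L\nu r_0}{\rho T}\Bigr)^{\frac23}+16\Bigl(\frac{4\mu\chi Lzr_0}T\Bigr)^{\frac23}.
\]
The first summand is at most the second term of \eqref{eq:yang}.
The second summand is at most the fourth term, because $1/(N\pi_0)=\mu$, $E(E-1)+E^2R(R-1)\ge\chi^2H^2/2$ and $\sqrt{35/2}\ge4$. \hfill$\blacksquare$

\section{Proof of Corollary 1}\label{app:cold}
We may assume $\tm\ge1$.
Let $\hat\x_i^t$ be the models of the cold-started run, with $\hat\x_i^t=\x^0$ for $t\le0$.
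For $s\ge0$, let $\x_{j,k}^{s,\ell}$ and $\bm g_j^s$ be the local iterates and updates of this run.
For $-\tm\le s<0$, generate fictitious ones from $\x^0$ with fresh samples.
Define $\x_i^t$ by \eqref{eq:relay} with these $\bm g_j^s$.

Let $M^2$ be the largest value of $\frac1K\sum_k\Ex\|\nabla F_{j,k}(\x_{j,k}^{s,\ell})\|^2$ over $j$, $\ell$ and $s<\tm$.
Each of these iterations moves a model by at most $hM$ in $L^2$, and averaging does not increase the largest distance to $\x^0$.
Hence their local iterates, and all $\x_i^t$ and $\hat\x_i^t$ with $t\le\tm$, lie within root-mean-square distance $\tm hM$ of $\x^0$.
The argument for \eqref{eq:step}, with $\x^0$ in place of $\xb^t$, gives
\[
M\le z_0+L\tm hM,\qquad z_0=z+\|\nabla f(\x^0)\| .
\]
Since $m\ge\tilde\tau$, we have $L\tm h\le\frac1{12}$, so $M\le\frac{12}{11}z_0$.
Thus $\hat\x_i^t-\x_i^t$ has $L^2$ norm at most $\omega=\frac{24}{11}\tm hz_0$ for $t\le\tm$.
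From then on both sequences obey \eqref{eq:relay}.
Each new difference is an average of earlier ones, so the bound holds for all $t$.

Lemmas~\ref{lem:descent} and~\ref{lem:gain} apply to $\x_i^t$ unchanged.
In Appendix~\ref{app:dev}, the bound on $A_0$ increases by $\omega$, which adds $2L\omega$ to the right side of \eqref{eq:G}.
Passing from $\xb^t$ to the average model of the cold-started run adds another $L\omega$.
Since $3L\omega\le\frac72\gamma\cdot2\mu L\tm z_0$, inequality \eqref{eq:G} holds for that run with the enlarged $b$.
Then \eqref{eq:fixed} and \eqref{eq:tuned} follow as before. \hfill$\blacksquare$

\section{Counterexamples to the Literal Statement}\label{app:examples}
All three examples have $\sigma=0$.
Write $\Lambda=C\sqrt{\tilde\tau}/\rho=\mu C_1/\rho$, which does not depend on the losses or on $T$.

\begin{example}\label{ex:cap}
(\emph{Learning Rate Range}):
Take any tree with $N>32$, and let $H=1$, $f_{j,k}(x)=x^2/2$ and $x^0=1$.
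A learning rate in the printed range has $\gamma<\pi_0/(36\Lambda)$.
All models stay in $[0,1]$, so \eqref{eq:mean} gives $\overline x^t\ge1-\gamma t$.
For $T=\lceil18\Lambda/\pi_0\rceil$ it follows that $G^2\ge\frac14$.
However, the right side of \eqref{eq:yang} is $144\Lambda/T\le8\pi_0\le8/N<\frac14$.
\end{example}

\begin{example}\label{ex:count}
(\emph{Iteration Count}):
Take two identical planes with $K=E=2$ and $R=1$, so that $m=1$ and $\Lambda=2$.
Let $\phi$ be the projection of $\mathbb R$ onto $[-1,1]$.
For an integer $n\ge1$ put $\beta=8n$, and give the two satellites of each plane the derivatives $\beta\bigl(x\pm(\beta+\phi(x))\bigr)$.
With $x^0=\frac12$ we have $f'(x)=\beta x$, $L=2\beta$, $r_0=\beta/8$ and $z=\beta(\beta+1)$.
For $\epsilon=\beta^2/32$, the expression in \eqref{eq:count} is bounded independently of $n$.

Let $\theta=\eta\beta\le1$.
One iteration maps $x\in[0,1]$ to $(1-\theta)^2x+\theta\psi\in[0,1]$, where
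\[
\psi=\tfrac12\bigl[\phi\bigl((1-\theta)x+\theta(\beta+x)\bigr)-\phi\bigl((1-\theta)x-\theta(\beta+x)\bigr)\bigr]\in[0,1].
\]
If $\theta\ge1/(4n)$, then $\psi=1$ and the model never falls below $\frac12$.
Otherwise $x^t\ge\frac12(1-\theta)^{2t}\ge\frac14$ for $t\le n$.
So no $\eta\le2/L$ achieves $G^2\le\epsilon$ within $n$ iterations.
\end{example}

\begin{example}\label{ex:cold}
(\emph{Cold Start}):
Take the path on three planes, for which $\pi_0=3/11$, with $K=H=1$ and $T\ge2$.
On $\mathbb R^2$ let $f_j(x,y)=\frac12(x^2+y^2)+\beta_jy$, where $(\beta_1,\beta_2,\beta_3)=(\beta,-2\beta,\beta)$ and $\beta=6T^{3/2}$.
Start from $\x^0=(1,0)$.
If $\eta\le1/(2T)$, the first coordinate of every model stays at least $(1-\eta)^T\ge\frac12$.
If $\eta>1/(2T)$, then under either cold start the second coordinate of $\xb^1$ is at least $2\eta\beta/11>\sqrt T/2$.
Thus $G^2\ge\frac14$ for every $\eta>0$, while the right side of \eqref{eq:yang} is $144\Lambda/T$, which tends to zero.
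\end{example}

\end{document}
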